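# Pooling versus Mixing in High Dimension: Round Lower Bounds for Large Margin Learning with Subquadratic Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel large-margin learners either *pool* the constraints found by their processors and solve them jointly, as minibatch MIRA does, or *mix* short summaries such as weights and gradients. We prove that a few rounds of mixing cannot in general replace pooling. Fix $\alpha<1$, a number $p$ of processors and a large integer $T$, and let the dimension $d$ grow. We construct binary classification problems with radius-to-margin ratio $2T\sqrt d$, on which one pooled update over $n$ i.i.d. examples has expected error at most $d/n$. If each processor handles at most $\alpha d$ examples per round, on a fixed schedule, and $o(d^2)$ bits are exchanged in total, then even 49% error requires $\Omega_\alpha(T/\log 2p)$ rounds. The bound allows arbitrary local computation, arbitrary messages, and any predictor computed from the messages. For noiseless Gaussian least squares with a fixed condition number $\kappa$, the same proof gives $\Omega_\alpha(\sqrt\kappa/\log 2p)$ rounds, and $\Omega(d\sqrt\kappa)$ examples for one-pass learners with $o(d^2)$ memory.

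## 1 Introduction

Online learners such as the perceptron and MIRA are simple and use little memory, but each update depends on the previous one. There are two common ways to spread their work over several processors.

The first is to exchange summaries. In iterative parameter mixing (IPM) (McDonald et al., 2010), each processor trains on its own shard and the weights are averaged. The minibatch perceptron averages update vectors instead. We call all such methods *mixing*.

The second is to exchange the constraints themselves. The minibatch MIRA of Zhao and Huang (2013) collects the violated constraints from all processors and satisfies them in one quadratic program. We call this *pooling*. Zhao and Huang argue that the joint optimization is better than adding up updates, and they measure much larger speedups than those of IPM. However, their quadratic program runs on one processor, and they leave its parallelization as future work.

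This raises the question of whether pooling is needed at all. A processor could solve its local problem exactly and send curvature sketches or selected examples. The final classifier could be a vote rather than a weight vector. Could some such scheme recover the benefit of pooling in a few rounds?

Known lower bounds for such linear problems mostly restrict the form of the algorithm or allow only one round. Arjevani and Shamir (2015) prove an assumption-free bound for one round on quadratics, and ask for assumption-free bounds with multiple rounds. Their constructions also do not cover identically distributed shards.

We show that the answer is no. In all our lower bounds, the dimension $d$ tends to infinity while the other parameters stay fixed. Our results are as follows.

- On i.i.d. shards of at most $\alpha d$ examples, with any $\alpha<1$, mixing with $o(d^2)$ bits needs $\Omega_\alpha\big(R/(\delta\sqrt d\,\log 2p)\big)$ rounds to beat 49% error. Here $R$ is the radius and $\delta$ the margin. One pooled update on $100d$ examples has error at most 1% (Sections 2–4).
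- The same argument gives $\Omega_\alpha(\sqrt\kappa/\log 2p)$ rounds for least squares. It also gives $\Omega(d\sqrt\kappa)$ examples for one-pass learners with $o(d^2)$ memory. This is a fixed-$\kappa$, prediction-error version of a conjecture of Sharan et al. (2019) (Section 5.1).
- The round bound is tight up to its logarithm when the number of processors is proportional to the number of rounds (Section 5.2).

## 2 Distributed Learning: Pooling and Mixing

We work with labels $y\in\{\pm1\}$ and features $\Phi(x,y)=yx/2$, so the update vector of an example is $yx$. This is a special case of structured prediction. A distribution is **separable** with margin $\delta$ and radius $R$ if, for some unit vector $u$, almost surely $y\,u\cdot x\ge\delta$ and $\|x\|\le R$.

Algorithm 1 is our model of mixing. Its two subroutines are arbitrary measurable functions, which may depend on the round, the shard and shared random bits. Message lengths are fixed in advance and total $B$ bits. A shard may be active many times, as in IPM, or only once, as in a single pass over fresh data.

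> **Algorithm 1** Generic Mixing Protocol.
>
> **Input:** independent shards of i.i.d. examples; nonempty sets $A_1,\dots,A_r$ of at most $p$ shards each, fixed in advance
>
> 1. $\pi_0\leftarrow$ the empty transcript
> 2. **for** $t\leftarrow1\dots r$ **do**
> 3.   each shard $X\in A_t$ posts MESSAGE$(X,\pi_{t-1})$ ▷ in parallel
> 4.   $\pi_t\leftarrow\pi_{t-1}$ followed by the new messages
> 5. **return** the predictor OUTPUT$(\pi_r)$

### 2.1 The Data

Let $T\ge5$, and let $L$ be the Laplacian of a path on $T$ vertices, so that $z^\top Lz=\sum_{i<T}(z_i-z_{i+1})^2$. Put
$$K=I-L/5,\qquad \mu=e_1/\sqrt T .$$
The matrix $K$ is symmetric, tridiagonal and stochastic, and $I/5\preceq K\preceq I$.

The unknown parameter is a *frame* $V$, meaning a $d\times T$ matrix with orthonormal columns. Given the label,
$$x\sim N(yV\mu,\ \Sigma),\qquad \Sigma=I-VKV^\top. \tag{1}$$
The unit vector $u=V\mathbf 1/\sqrt T$ satisfies $\Sigma u=0$. Hence $u\cdot x=y/T$ exactly.

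**Classification.** Take $y$ uniform on $\{\pm1\}$ and condition on $\|x\|\le2\sqrt d$. The resulting distribution $\mathcal D_V$ is separable with $\delta=1/T$ and $R=2\sqrt d$.

**Regression.** Take $y\sim N(0,1)$ and call the distribution $\mathcal G_V$. Then $x$ is a centered Gaussian vector and $y=Tu\cdot x$. The eigenvalues of its covariance are $1$ and those of $L/5+\mu\mu^\top$. They lie in $[1/(10T^2),1]$, because $\|z\|^2\le2Tz_1^2+2T^2z^\top Lz$. So the condition number is $\kappa\le10T^2$.

### 2.2 One Pooled Update

At $w=0$ every example gives a violated constraint. The first minibatch MIRA update, with unit loss, therefore returns the shortest $w$ with $y_k\,w\cdot x_k\ge1$ for all $k$. The following bound is classical (Vapnik, 1998).

**Proposition 1.** *On any separable distribution in $\mathbb R^d$, this update on $n$ i.i.d. examples has expected test error at most $d/(n+1)$.*

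*Proof.* The solution on $n+1$ examples is a nonnegative combination of at most $d$ tight update vectors, by the optimality conditions and Carathéodory's theorem. Removing any other example leaves it unchanged. So there are at most $d$ leave-one-out errors, and exchangeability gives the claim. □

### 2.3 The Lower Bound for Mixing

**Theorem 1.** *Fix $\alpha\in(0,1)$ and integers $T\ge5$ and $p,r\ge1$. Put*
$$\rho=\sqrt\alpha,\qquad j=\left\lceil r\,\frac{\ln\big(2p/(1-\rho)\big)}{\ln(1/\rho)}\right\rceil .$$
*For each $d$, take any instance of Algorithm 1 with at most $\alpha d$ examples per shard, and suppose that $B=o(d^2)$. Let $V$ be a uniformly random frame. Then, as $d\to\infty$:*

*(a) on $\mathcal D_V$, the expected test error is at least $\frac12-1.3\sqrt{j/T}-o(1)$;*

*(b) on $\mathcal G_V$, the expected squared loss is at least $1-10j/T-o(1)$.*

Since $j=O_\alpha(r\log2p)$, an error of 49% or a squared loss of 0.99 requires $r=\Omega_\alpha(T/\log2p)$. For example, take 200 processors with $d/2$ examples each. One pooled update has error at most 1% whatever $T$ is, while mixing needs $\Omega(T)$ rounds.

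The condition $\alpha<1$ cannot be relaxed. A shard of $d$ examples determines $u$ through the equations $u\cdot x_k=y_k/T$.

The proof has two parts. Section 3 shows that a short summary of one nearly centered shard says almost nothing about $V$. Section 4 reveals a bounded number of vectors so that the active shards become nearly centered, and shows that these vectors expose the columns of $V$ only slowly.

## 3 A Single Shard

Information is measured in nats, and $\nu$ denotes standard Gaussian measure. In the next lemma, $W$ may depend on the unknown frame as well as on the data. This will allow it to include the messages of other processors.

**Lemma 1.** *Let $U$ be a uniformly random $n\times T$ frame. Fix a $T\times T$ matrix $S$ with $\|S\|\le1$ and vectors $\tau_1,\dots,\tau_m\in\mathbb R^T$. Given $U$, let $X$ have independent rows*
$$x_k\sim N(US\tau_k,\ I-USS^\top U^\top).$$
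*Let $W$ be jointly distributed with $(U,X)$ and take at most $2^B$ values.*

*(a) For an integer $q\ge2$ and a real $s>1$ with $n-qT-sm\ge2$,*
$$\Big(1-\frac1s\Big)I(U;W)\le I(U;W\mid X)+\frac Bq+\frac12\sum_k\|\tau_k\|^2+\frac{mqT^2}{n-qT-sm}.$$

*(b) Suppose that $m=1$ and that $W$ is independent of $X$ given $U$. For $\theta\ge1$ and $n\ge8(T+\theta)$,*
$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(X\mid W)\,\|\,\nu\big)\le\frac{8\theta\,\big(I(U;W)+4T^2\big)}{n}+\frac{\|\tau_1\|^4}{2\theta}.$$

*Proof.* Assume for now that $\|S\|<1$. Let $\ell_U$ be the density of $X$ given $U$, relative to $\nu$. For frames $U_1,\dots,U_q$, let $G$ be the Gram matrix of their $qT$ columns, and put $\Psi=\mathbb E_\nu\prod_a\ell_{U_a}$.

**1. A determinant bound.** Let $g,h_1,\dots,h_q$ be independent standard Gaussian vectors, and set
$$\zeta_a=S^\top U_a^\top g+(I-S^\top S)^{1/2}h_a .$$
Each $\zeta_a$ is standard Gaussian, and the law of $g$ given $\zeta_a=\tau_k$ is the law of $x_k$ given $U=U_a$.

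Let $M$ be the covariance of $(\zeta_1,\dots,\zeta_q)$, and let $\bar\tau_k=(\tau_k,\dots,\tau_k)$. The $\zeta_a$ are independent given $g$. By Bayes' rule, row $k$ therefore contributes to $\Psi$ their joint density at $\bar\tau_k$, divided by the product of their marginal densities. Thus
$$\Psi=(\det M)^{-m/2}\exp\Big(\frac12\sum_k\bar\tau_k^\top(I-M^{-1})\bar\tau_k\Big).$$

The quantity $-\frac12\ln\det M$ is the divergence of the joint law of the $\zeta_a$ from the product of its marginals. The same quantity for the vectors $U_a^\top g$ is $-\frac12\ln\det G$. Data processing gives $\det M\ge\det G$, so
$$\Psi\le e^{q\gamma}(\det G)^{-\beta/2} \tag{2}$$
holds with $\beta=m$ and $\gamma=\frac12\sum_k\|\tau_k\|^2$.

For $m=1$ and $q=2$ there is a second choice. Let $\omega=\|U_1^\top U_2\|$. Then $I-M^{-1}\preceq\omega I$ and $\det G\le e^{-\omega^2}$. Since
$$\|\tau_1\|^2\omega\le\frac{\|\tau_1\|^4}{2\theta}+\frac{\theta\omega^2}2,$$
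inequality (2) also holds with $\beta=1+\theta$ and $\gamma=\|\tau_1\|^4/(4\theta)$.

**2. Moments of the determinant.** Let the frames be independent and uniform. Then $\det G$ is the product of the squared distances from each column to the span of the preceding ones. The columns of $U_1$ contribute 1. Given the preceding columns, column $i$ of $U_a$ contributes a $\mathrm{Beta}(\frac{n'-k}2,\frac k2)$ variable, where $n'=n-i+1$ and $k=(a-1)T$.

Let $f$ be the logarithm of the gamma function, and let $x=(n'-k-c)/2\ge1$. The logarithm of the $(-c/2)$-th moment of this variable is
$$f(x)+f\big(x+\tfrac{c+k}2\big)-f\big(x+\tfrac c2\big)-f\big(x+\tfrac k2\big)\le\frac{ck}4f''(x)\le\frac{ck}{2x}.$$
Summing over the columns gives, whenever $n-qT-c\ge2$,
$$\ln\mathbb E(\det G)^{-c/2}\le\frac{c\,(qT)^2}{n-qT-c}. \tag{3}$$

**3. A norm inequality.** Let $P$ be the law of $(U,X)$, and let $q'$ and $s'$ be the exponents conjugate to $q$ and $s$. For bounded, continuous, positive $\varphi$ and $\psi$,
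$$\begin{aligned}
\mathbb E_P\,\varphi(U)\psi(X)&\le\|\psi\|_{L^{q'}(\nu)}\Big(\mathbb E_\nu\big(\mathbb E_U\,\varphi(U)\ell_U\big)^q\Big)^{1/q}&&\text{(Hölder)}\\
&=\|\psi\|_{L^{q'}(\nu)}\Big(\mathbb E\,\Psi\prod_a\varphi(U_a)\Big)^{1/q}&&\text{(expansion)}\\
&\le\|\psi\|_{L^{q'}(\nu)}\,\|\varphi\|_{s'}\,(\mathbb E\Psi^s)^{1/(sq)}&&\text{(Hölder)}\\
&\le\|\psi\|_{L^{q'}(\nu)}\,\|\varphi\|_{s'}\;e^{\varepsilon}&&\text{(Eqs. 2, 3)}
\end{aligned}$$
where $\varepsilon=\gamma+\beta qT^2/(n-qT-s\beta)$. The constant does not depend on $S$. By weak convergence, the resulting inequality also holds when $\|S\|=1$.

**4. Passing to information.** For a law $\lambda$ of $(U,X)$, apply the Donsker–Varadhan formula to $\ln\varphi+\ln\psi$ and optimize the two functions separately. This gives
$$\mathrm{KL}(\lambda\|P)\ge\Big(1-\frac1s\Big)\mathrm{KL}(\lambda_U\|P_U)+\Big(1-\frac1q\Big)\mathrm{KL}(\lambda_X\|\nu)-\varepsilon .$$
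Take $\lambda$ to be the conditional law given $W$, and average. Writing $D=\mathbb E\,\mathrm{KL}(\mathrm{law}(X\mid W)\|\nu)$, we get
$$I(U,X;W)\ge(1-1/s)\,I(U;W)+(1-1/q)\,D-\varepsilon .$$

For (a), use $I(U,X;W)=I(X;W)+I(U;W\mid X)$, together with $D\ge I(X;W)$ and $I(X;W)\le B$.

For (b), the left side equals $I(U;W)$. Take $q=2$, the second choice of $(\beta,\gamma)$, and $s=n/(2\beta)$. □

## 4 Many Shards

We now prove Theorem 1. By averaging, we may assume that the protocol is deterministic. We may also give every shard exactly $m=\lfloor\alpha d\rfloor$ examples.

Only $O(d)$ examples are drawn, and each violates $\|x\|\le2\sqrt d$ with probability $e^{-\Omega(d)}$. So we use the untruncated model (1) for both parts. Finally we assume $j<T$, since otherwise there is nothing to prove.

### 4.1 A Reference Procedure

For a subspace $H\subseteq\mathbb R^d$ with orthogonal projection $P_H$, put $Q_H=V^\top P_HV$. When $Q_H\prec I$, define
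$$\Gamma_H=Q_H(I-Q_H)^{-1},\qquad K_H=(K^{-1}-Q_H)^{-1},\qquad \tilde V_H=(I-P_H)V .$$
The matrix $\Gamma_H$ measures how much of $V$ is visible in $H$. Since $K\preceq I$, the Woodbury identity gives
$$K_H-K=KQ_H^{1/2}\big(I-Q_H^{1/2}KQ_H^{1/2}\big)^{-1}Q_H^{1/2}K\preceq K\Gamma_HK. \tag{4}$$

For a *coefficient* $b\in\mathbb R^T$, define a Gaussian law on $H^\perp$ by
$$\mathcal N(H,b)=N\big(\tilde V_Hb,\ I-P_H-\tilde V_HK_H\tilde V_H^\top\big).$$
Model (1) is $\mathcal N(\{0\},y\mu)$. Each of these laws has the form required by Lemma 1, with
$$U=\tilde V_H(I-Q_H)^{-1/2},\qquad S=(I-Q_H)^{1/2}K_H^{1/2},\qquad\tau=K_H^{-1/2}b. \tag{5}$$
Here $\|S\|\le1$ and $\|\tau\|^2\le5\|b\|^2$, because $I-Q_H\preceq K_H^{-1}\preceq5I$.

**Lemma 2.** *Let $H\subseteq H'$ with $Q_{H'}\prec I$, and put $E=(P_{H'}-P_H)V$. If $x\sim\mathcal N(H,b)$, then the law of $P_{H'}x$ depends on $V$ only through $P_{H'}V$. Given $P_{H'}x$, the vector $(I-P_{H'})x$ has law $\mathcal N(H',b')$, where*
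$$b'=b-K_{H'}E^\top(x-Eb)\ \sim\ N(b,\ K_{H'}-K_H).$$

*Proof.* On $H'\cap H^\perp$, the vector $P_{H'}x$ has mean $Eb$ and covariance $I-EK_HE^\top$. This is invertible because $K_H^{-1}-E^\top E=K_{H'}^{-1}\succ0$. The cross-covariance of the two parts is $-\tilde V_{H'}K_HE^\top$. Gaussian conditioning now gives all the claims, using
$$K_HE^\top(I-EK_HE^\top)^{-1}=K_{H'}E^\top,\qquad K_{H'}E^\top EK_H=K_{H'}-K_H.\qquad\square$$

Algorithm 2 is used only in the analysis. It sees $V$ and the shards and follows the schedule of the protocol, but it ignores the messages.

> **Algorithm 2** Reference Procedure.
>
> **function** STEP$(X,H)$
>
> 1. For each remaining row of $X$, reveal $P_Hx_k$, update $b_k$ by Lemma 2, and replace $x_k$ by $(I-P_H)x_k$.
> 2. Combine the rows and their coefficients by an orthogonal matrix, chosen as a function of the coefficients, so that $b_k=0$ for $k>T$.
> 3. Reveal and remove the first $T$ rows. Add their span to $H$, reveal the new $P_HV$, and **return** $H$.
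>
> **main**
>
> 4. Reveal all labels. Set $H_0\leftarrow\{0\}$, and give each example the coefficient $b_k=y_k\mu$.
> 5. **for** $t\leftarrow1\dots r$ **do**
> 6.   For each $X\in A_t$ separately, start from $H=H_{t-1}$ and repeat $H\leftarrow$ STEP$(X,H)$ a prescribed number of times.
> 7.   Let $H_t$ be the sum of the resulting subspaces, and reveal $P_{H_t}V$.

The numbers of steps will not depend on $d$. Line 2 is possible because the coefficient matrix has rank at most $T$.

Let $\mathcal R_t$ be everything revealed through round $t$. A **record** is either some $\mathcal R_t$, or $\mathcal R_{t-1}$ followed by what is revealed for one shard in round $t$. Its subspace is $H_t$ in the first case, and that shard's final subspace in the second. Records have three properties.

**(P1)** *Given $V$ and a record, the remaining rows of a shard are independent with laws $\mathcal N(H,b_k)$.* Here $H$ is the argument of the shard's last step, or $\{0\}$ if it has made none, and the $b_k$ are functions of the record. This holds after every step, by Lemma 2 and the fact that orthogonal combinations of independent Gaussian rows with a common covariance are again such rows.

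**(P2)** *Given $V$, a record and an initial segment of the transcript, the shards are independent.* They are independent given $V$. Each further item is a function of $V$, earlier items and at most one shard, so conditioning on it preserves independence.

**(P3)** *Given a record with subspace $H$, the frame $U$ of (5) is uniform in $H^\perp$.* Applying one orthogonal map to $V$ and all inputs preserves their law and the coefficients, and applies the same map to each revealed vector. All vectors in the record lie in $H$. So the conditional law of $V$ is invariant under the orthogonal maps that fix $H$ pointwise.

### 4.2 The Reference Procedure Is Slow

We say that a random quantity *has a limit* if, for each $\epsilon>0$, it is within $\epsilon$ of a fixed deterministic value except with probability $e^{-\Omega(d)}$. The **gain** of a step is $\frac1d\sum_kb_kb_k^\top$, computed after line 1. Line 2 does not change it.

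**Lemma 3.** *For large $d$, every subspace $H$ in Algorithm 2 has $Q_H\prec I$ almost surely. All gains and all matrices $\Gamma_H$ have limits. In the limit:*

*(a) $\Gamma_H$ is the sum of the gains of the steps whose rows span $H$;*

*(b) the gains of one shard, up to and including a step with argument $H$, sum to $\alpha(\mu\mu^\top+K_H-K)$.*

*Proof.* We use induction over the steps. A shard always has $\alpha d-O(1)$ rows. At its first step, Lemma 2 makes the coefficients conditionally independent with laws $N(y_k\mu,K_H-K)$. At a later step their law is $N(0,K_H-K_{H^-})$, where $H^-$ was the argument of its previous step. Gaussian concentration gives the limits of the gains, and their sum telescopes to (b).

For (a), generate each row removed in line 3 from a fresh standard Gaussian vector $g\in\mathbb R^d$. By (5), the row can be written as
$$(I-P_H)\big(g+V(b+e)\big),\qquad e=-(I-Q_H)^{-1/2}\big[I-(I-SS^\top)^{1/2}\big]U^\top g .$$
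The vector $U^\top g$ is standard Gaussian in $\mathbb R^T$, so $e/\sqrt d$ has limit 0.

By induction, each subspace is spanned by the vectors $g+V(b+e)$ of the steps that built it. After division by $\sqrt d$, these are the columns of a matrix
$$Y=VC+G_0/\sqrt d .$$
Here $G_0$ is a standard Gaussian matrix with boundedly many columns, independent of $V$, and $CC^\top$ has the same limit as the sum of the gains.

The columns of $Y$ remain linearly independent modulo the span of $V$, almost surely. Hence $Q_H\prec I$. Moreover, $V^\top Y-C$ and $Y^\top Y-(I+C^\top C)$ both have limit 0. So $Q_H=V^\top Y(Y^\top Y)^{-1}Y^\top V$ has the same limit as $CC^\top(I+CC^\top)^{-1}$, which is (a). □

Let $\Lambda=\mathrm{diag}(1,\rho,\dots,\rho^{T-1})$.

**Lemma 4.** *For every $\eta>0$, the numbers of steps can be prescribed so that, in the limit:*

*(a) whenever a shard stops in line 6, one further step would have a gain of trace at most $\eta$;*

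*(b) $\Gamma_{H_r}\preceq(\rho^{-j}-1)\Lambda$.*

*Proof.* All matrices in this proof denote their limits. Since $K$ is tridiagonal and doubly stochastic, Jensen's inequality gives
$$z^\top K\Lambda Kz\le\sum_{i,k}\rho^{i-1}K_{ik}z_k^2\le\rho^{-1}z^\top\Lambda z .$$
Suppose that $\Gamma_H\preceq a\Lambda$. By Lemma 3(b) and (4), the gains of a shard up to a step with argument $H$ sum to at most
$$\alpha(\mu\mu^\top+K\Gamma_HK)\preceq(1+\rho a)\Lambda. \tag{6}$$

Now suppose that $\Gamma_{H_{t-1}}\preceq a_{t-1}\Lambda$. By Lemma 3(a), (6) and induction over the steps, every subspace reached by one shard in round $t$ satisfies
$$\Gamma_H\preceq\frac{a_{t-1}+1}{1-\rho}\,\Lambda,$$
however long the shard runs. The traces of its gains are therefore summable. We stop it just before the first step whose gain has trace at most $\eta$, which gives (a).

Adding the contributions of at most $p$ shards, we may take $a_t=p(a_{t-1}+1)/(1-\rho)$, with $a_0=0$. Hence $a_r+1\le\big(2p/(1-\rho)\big)^r\le\rho^{-j}$. □

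### 4.3 The Messages Add Little

Fix $\eta\in(0,1)$ and the step counts of Lemma 4. Put $I_t=I(V;\pi_t\mid\mathcal R_t)$.

**Lemma 5.** *We have $I_r\le C\eta d+o(d)$, where $C$ depends only on $\alpha$, $p$ and $r$.*

*Proof.* We use the following consequence of the chain rule. If $M$ is independent of $Y$ given $(V,F)$, then
$$I(V;M\mid F,Y)\le I(V,Y;M\mid F)=I(V;M\mid F). \tag{7}$$

Expand $I_t$ by the chain rule into one term per message. Consider a message $M$ posted by shard $X$ in round $t_1$, and let $t_2\in[t_1,t]$ be the last round up to $t$ in which $X$ is active. Let $\mathcal R$ be the record consisting of $\mathcal R_{t_2-1}$ and what is revealed for $X$ in round $t_2$. Let $H$ be its subspace, and put $W=(\pi_{t_1-1},M)$.

**1. Removing the other shards.** The other messages of round $t_1$, and the rest of $\mathcal R_t$, are functions of $V$, $\pi_{t_1-1}$, $\mathcal R$ and the other shards. By (P2) and (7), the term for $M$ is at most
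$$I(V;M\mid\pi_{t_1-1},\mathcal R)\le I(V;W\mid\mathcal R).$$

**2. Applying Lemma 1.** Let $Z$ consist of the projections onto $H$ of the remaining rows of $X$. By (P1) and Lemma 2, $Z$ is independent of $V$ given $\mathcal R$. Hence $I(V;W\mid\mathcal R)\le I(V;W\mid\mathcal R,Z)$.

Condition on $(\mathcal R,Z)$. By (P3), the frame $U$ is uniform in dimension $n=d-O(1)$, and knowing it is equivalent to knowing $V$. Knowing the components of the remaining rows in $H^\perp$ is equivalent to knowing $X$. Given $U$, these components are independent with laws $\mathcal N(H,b_k)$.

By Lemma 4(a) and (5), we have $\frac12\sum_k\|\tau_k\|^2\le3\eta d$, except with probability $e^{-\Omega(d)}$. The exceptional event contributes at most $Be^{-\Omega(d)}$ to the information.

Apply Lemma 1(a) with $s=1/\rho$ and $q=2+\lceil\sqrt B\rceil$. Then $sm\le\rho d$, and both $q$ and $B/q$ are $o(d)$. Therefore
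$$(1-\rho)\,I(V;W\mid\mathcal R)\le I(V;W\mid\mathcal R,X)+3\eta d+o(d).$$

**3. Returning to an earlier round.** We have
$$\begin{aligned}
I(V;W\mid\mathcal R,X)&=I(V;\pi_{t_1-1}\mid\mathcal R,X)&&(M\text{ is determined})\\
&\le I(V;\pi_{t_1-1}\mid\mathcal R_{t_2-1},X)&&\text{(Eq. 7)}\\
&\le I(V;\pi_{t_1-1}\mid\mathcal R_{t_2-1})&&\text{(P2, Eq. 7)}\\
&\le I_{t_2-1}.
\end{aligned}$$
The second line uses that $\mathcal R$ is a function of $(V,\mathcal R_{t_2-1},X)$. For the third, expand both sides message by message. The messages of $X$ contribute zero on the left, and (7) removes the conditioning on $X$ from all the others.

There are at most $pr$ messages, so
$$I_t\le\frac{pr}{1-\rho}\Big(\max_{t'<t}I_{t'}+3\eta d+o(d)\Big).$$
Since $I_0=0$, the lemma follows by induction. □

### 4.4 Proof of Theorem 1

Let $H=H_r$, and let $(x,y)$ be a fresh test example. By Lemma 4(b), except with probability $e^{-\Omega(d)}$,
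$$\Gamma_H\preceq\rho^{-j}\Lambda,\qquad\text{and in particular}\qquad(\Gamma_H)_{j+1,j+1}\le1. \tag{8}$$
This event is determined by $\mathcal R_r$, and we work on it.

**1. The part of $x$ outside $H$ is nearly pure noise.** By Lemma 2, the pair $(y,P_Hx)$ is independent of $(V,\pi_r)$ given $\mathcal R_r$. Given this pair, $V$ and $\mathcal R_r$, the vector $(I-P_H)x$ has law $\mathcal N(H,b)$ and is independent of $\pi_r$.

The coefficient has law $N(y\mu,K_H-K)$ given $y$ and $\mathcal R_r$. So (4), (5) and (8) bound $\mathbb E\|\tau\|^4$ by a constant independent of $d$ and $\eta$.

Apply Lemma 1(b) conditionally on $(\mathcal R_r,y,P_Hx)$, with $W=\pi_r$ and $\theta=\eta^{-1/2}$. By Lemma 5, the expected divergence is $O(\sqrt\eta)+o(1)$. By Pinsker's inequality, replacing $(I-P_H)x$ by an independent standard Gaussian vector in $H^\perp$ changes the law of $(\mathcal R_r,\pi_r,x,y)$ by $O(\eta^{1/4})+o(1)$ in total variation. After this replacement, and given $\mathcal R_r$, only $P_Hx$ carries information about $y$.

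**2. The part inside $H$ has a weak signal.** Given $y$ and $\mathcal R_r$, the vector $P_Hx$ is Gaussian with mean $yP_HV\mu$. Its squared signal-to-noise ratio is
$$\Delta^2=\sup_{0\ne w\in H}\frac{(w\cdot V\mu)^2}{w^\top\Sigma w}.$$
Fix $w\in H$ and put $z=V^\top w$. Then $(w\cdot V\mu)^2=z_1^2/T$, and
$$w^\top\Sigma w=\big(\|w\|^2-\|z\|^2\big)+z^\top Lz/5 .$$
The Cauchy–Schwarz inequality for the form $I-P_HVV^\top P_H$ gives
$$z_{j+1}^2\le(\Gamma_H)_{j+1,j+1}\big(\|w\|^2-\|z\|^2\big).$$
Together with (8), this yields
$$z_1^2\le2z_{j+1}^2+2j\,z^\top Lz\le10j\,w^\top\Sigma w .$$
Hence $\Delta^2\le10j/T$.

**3. Conclusion.** For $y=\pm1$, the Bayes error after the replacement is
$$\Pr[N(0,1)>\Delta]\ge\frac12-\frac{\Delta}{\sqrt{2\pi}}\ge\frac12-1.3\sqrt{j/T}.$$
The protocol does not depend on $\eta$, so letting $d\to\infty$ and then $\eta\to0$ proves (a).

For Gaussian $y$, the posterior after the replacement is Gaussian with variance $1/(1+\Delta^2)\ge1-10j/T$. Cap the squared loss at a constant $A$. The posterior mean still minimizes the capped loss, and the replacement changes its expectation by at most $A$ times the total variation distance. Letting $d\to\infty$, $\eta\to0$ and $A\to\infty$, in this order, proves (b). □

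## 5 Serial Learning and Tightness

### 5.1 Serial Minibatch with Limited Memory

A serial learner is a mixing protocol with $p=1$, in which each message is a memory state.

**Corollary 1.** *For each $\alpha\in(0,1)$ there is $c>0$ such that the following holds for every sufficiently large fixed $T$. Consider a learner that makes one pass over at most $cTd$ examples, in minibatches of a fixed size at most $\alpha d$. Suppose that it keeps $o(d^2)$ bits between minibatches and predicts from its final state. Then, for large $d$ and uniformly random $V$, its expected error on $\mathcal D_V$ exceeds 49%, and its expected squared loss on $\mathcal G_V$ exceeds 0.99.*

*Proof.* Group consecutive minibatches into shards of at most $\alpha d$ examples, with all but the last containing at least $\alpha d/2$. Each shard posts the memory state it ends with. This gives $r\le2cT/\alpha+1$ rounds and $B=o(d^2)$. Apply Theorem 1 with $c$ small and $T$ large. □

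For least squares this is $\Omega(d\sqrt\kappa)$ examples. Accelerated stochastic gradient descent uses $\tilde O(d\sqrt\kappa)$ examples on Gaussian inputs and stores $O(d)$ numbers (Jain et al., 2018).

The corollary also shows a sharp transition in the minibatch size. On these distributions one minibatch of size $d$ identifies $u$. With size $0.99d$ and subquadratic memory, every update rule needs $\Omega(T)$ minibatches.

### 5.2 Convergence of Accelerated Mixing

The matching upper bound is an application of known tools: we smooth each shard's problem by projection and then accelerate.

**Proposition 2.** *Given $R$ and $\delta$, there is a mixing protocol with $r+1$ rounds, $p=r$ and fresh shards of size $m$ whose expected error is $O\big(R^2/(\delta^2mr^2)\big)$ on every distribution separable with margin $\delta$ and radius $R$. For fixed $r$, each message has $O(d\log(2R/\delta))$ bits.*

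*Proof.* For a shard $X$, let $\mathcal C_X=\{w:y_k\,w\cdot x_k\ge1\text{ for all }k\}$. The loss $\frac12\mathrm{dist}(w,\mathcal C_X)^2$ is nonnegative, convex and 1-smooth, and it vanishes at $u/\delta$. Its gradient is $w$ minus the projection of $w$ onto $\mathcal C_X$.

For such losses, $r$ accelerated steps with $p$ independent gradients each reach expected loss $O\big(\delta^{-2}(r^{-2}+(pr)^{-1})\big)$ (Woodworth and Srebro, 2021, Theorem 1). Let $\bar w$ be the resulting vector.

In the last round, one processor scans a fresh shard $X$, starting from $\bar w$. Whenever $y\,w\cdot x\le\frac12$, it projects $w$ onto $\{y\,w\cdot x\ge1\}$. Each update lowers the squared distance to every point of $\mathcal C_X$ by at least $1/(4R^2)$. So there are at most $4R^2\,\mathrm{dist}(\bar w,\mathcal C_X)^2$ updates.

The processor posts the iterate preceding a uniformly random example. On a fresh example, this iterate has $y\,w\cdot x\le\frac12$ with probability $O(R^2/(\delta^2mr^2))$.

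Finally, $\bar w$ is Lipschitz in the errors of the gradients, with a constant depending only on $r$. Rounding all messages to Euclidean accuracy $c_r/R$, for a small $c_r\le1/4$, therefore preserves the bound. The messages have norm $O(1/\delta)$, which gives the bit count. □

On $\mathcal D_V$ with $m=\lfloor\alpha d\rfloor$, this reaches 1% error with $r=p=O_\alpha(T)$. For that many processors, Theorem 1 requires $\Omega_\alpha(T/\log T)$ rounds.

## 6 Related Work and Discussions

The closest round lower bounds are those of Arjevani and Shamir (2015), whose multi-round results assume that iterates are built by certain linear operations. Lee et al. (2015) treat randomly partitioned data for a class of first-order methods, and Woodworth et al. (2021) treat algorithms that access a stochastic gradient oracle. Dagan and Feldman (2020) prove lower bounds for large-margin learning without interaction. Theorem 1 covers any fixed number of rounds and gives each processor its raw examples. Its communication limit is essentially necessary, since $\tilde O(d^2)$ numbers suffice for learning in few rounds (Daumé III et al., 2012; Balcan et al., 2012).

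On the memory side, Dagan et al. (2019) prove a quadratic lower bound for finding a separator in one pass over examples that are not i.i.d. Sharan et al. (2019) show that isotropic Gaussian regression with subquadratic memory needs $\Omega(d\log\log(1/\epsilon))$ examples for accuracy $\epsilon$. They conjecture a bound of $d\cdot\mathrm{poly}(\kappa)$ for ill-conditioned inputs. Corollary 1 gives such a bound for fixed $\kappa$, but not for $\kappa$ polynomial in $d$.

Several ingredients of the proof come from earlier work:

- The path Laplacian is the classical hard quadratic (Nesterov, 2004).
- Algorithm 2 uses the Gaussian conditioning technique of Bolthausen (2014) and Bayati and Montanari (2011). Comparing all algorithms with one reference iteration follows Celentano et al. (2020), who do so for first-order methods.
- Bounding the growth of information about a planted direction by a constant factor per round is in the spirit of Simchowitz et al. (2018).
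- Expanding a $q$-th power into a determinant is familiar from $k$-plane transforms (Drury, 1984). The passage from norms to entropy is the duality of Carlen and Cordero-Erausquin (2009).

The new step is the combination of Lemmas 1 and 5, which shows that arbitrary subquadratic messages add almost nothing to the reference procedure.

Theorem 1 is a worst-case statement about dense features. It counts rounds and bits, and does not charge pooling for its quadratic program. It therefore supports the distinction drawn by Zhao and Huang (2013) without predicting the speedups they measured on sparse language data.

## 7 Conclusions and Future Work

We have shown that, in high dimension, one pooled minibatch update can be worth arbitrarily many rounds of mixing. This holds whenever the shards are smaller than the dimension by a constant factor, the communication is subquadratic, and the predictor is computed from the messages.

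The main limitation is that $T$, $p$ and $r$ are fixed as $d$ grows. Lemma 5 loses a factor in every round, so this argument cannot give a number of rounds polynomial in $d$. Such a bound remains open, as does an analogue for sparse features.
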